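# Probing Can Take the Square Root of the Gain in Minimax Adaptive Control with Unknown Input Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_2$-gain achievable by deterministic adaptive control is studied for discrete-time linear systems whose input matrix is known up to sign. When the input weight satisfies $R\succeq B^\top B$, the best bound from the matrix inequalities of Rantzer (2021) is shown to be at most of order $\gamma_*+\gamma_*^2$, where $\gamma_*$ is the optimal gain. Single-input examples show that the square is attained. More is proved for the gain from input disturbance to control effort in all-pole plants with poles $\lambda_i$ outside the unit circle. With $M=\prod|\lambda_i|$, the best gain of sign-switched linear controllers, time-varying ones included, is of order $M^2$. For real poles of equal sign, the optimum over all controllers is of order $M\big(1+\sum(|\lambda_i|-1)\big)$. The constants depend neither on the poles nor on their number.

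**Keywords:** adaptive control, dual control, fundamental limitations

## 1. Introduction

The idea that a controller should probe an uncertain plant goes back to Feldbaum (1960). Worst-case formulations of adaptive control were developed by Cusumano and Poolla (1988) and Didinsky and Başar (1994). For first order systems, Vinnicombe (2004) analysed least squares switching under sign uncertainty, while Megretski and Rantzer (2003) bounded the optimal gain for an uncertain pole. Systems of arbitrary order were treated by Rantzer (2021), who certified a switching controller by matrix inequalities and suggested that an exact formula for the minimal gain might follow.

Since then, the inequalities have been optimized numerically (Cederberg et al., 2022) and extended to output feedback (Kjellqvist and Rantzer, 2024). Explicit dual controllers using randomization are known for fully actuated systems (Rantzer, 2025) and for single-input systems that admit the Lyapunov function $|x|^2$ (Rantzer, 2026). Ho (2026) solved a scalar adversarial problem exactly. For completely unknown matrices, Chen and Hazan (2021) and Chen et al. (2021) gave bounds exponential in the dimension. To our knowledge, none of this work determines how far the bound of Rantzer (2021) can be from the optimum, or how the optimum depends on the poles of a high order plant.

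This paper answers the first question for sign uncertainty with $R\succeq B^\top B$: the bound can be improved by a square root, and by no more. The second question is answered up to an absolute constant for the control effort in all-pole plants with real unstable poles of equal sign.

The table illustrates the results by three plants, each with $n$ poles of modulus 2. Its entries are gains from input disturbance to control signal, up to absolute constants. The known sign column is classical (Elia and Mitter, 2001; Fu and Xie, 2005).

| Pole polynomial | Known sign | Unknown sign, best controller | Unknown sign, best switched linear controller |
|---|---|---|---|
| $z^n+2z^{n-1}+\dots+2^n$ | $2^n$ | $2^n$ | $4^n$ |
| $(z-2)^n$ | $2^n$ | $n2^n$ | $4^n$ |
| $z^n-2^n$ | $2^n$ | $4^n$ | $4^n$ |

Sections 2 and 3 contain notation and problem statements. Lower bounds are derived in Section 4. The square root improvement is proved in Section 5, where a special plant shows the probing mechanism in its simplest form. Real poles are treated in Section 6, using estimates from an appendix.

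## 2. Notation

We write $|x|_P^2=x^\top Px$ and use $\succ,\succeq$ for the semi-definite order. The spectral norm of a matrix is $\|A\|$. Signals vanish at negative times. The $l_2$-norm of a signal $v$ is $\|v\|$, while $\|v\|_t^2=\sum_{s<t}|v_s|^2$. Sequences are identified with power series in the unit delay $\zeta$, so products are convolutions.

## 3. Minimax Adaptive Control with Unknown Input Sign

Let $Q,R\succ0$ and consider
$$x_{t+1}=Ax_t+\sigma Bu_t+w_t,\qquad x_0=0,\tag{1}$$
where $\sigma\in\{1,-1\}$ is constant but unknown. A control law gives $u_t$ as a deterministic function of $x_0,\dots,x_t$. Its gain is the least $\gamma$ such that
$$\sum_{t\ge0}\big(|x_t|_Q^2+|u_t|_R^2\big)\le\gamma^2\|w\|^2$$
for both signs and all $w\in l_2$. The infimum over all laws is denoted $\gamma_*$.

With $r_t=x_{t+1}-Ax_t$, the least squares estimate of the sign is
$$\sigma_t=\begin{cases}1&\text{if }\sum_{s<t}r_s^\top Bu_s\ge0,\\-1&\text{otherwise.}\end{cases}$$
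Put $Q_K=Q+K^\top RK$. Theorem 2 of Rantzer (2021) states that the law $u_t=-\sigma_tKx_t$ has gain at most $\gamma$ if there are matrices $0\prec P\prec T\prec\gamma^2I$ such that, for all $x,w$,
$$|x|^2_{Q_K}+|(A-BK)x+w|_P^2\le|x|_P^2+\gamma^2|w|^2,\tag{2}$$
$$|x|^2_{Q_K}+|(A+BK)x+w|_P^2\le|x|_T^2+\gamma^2|w|^2,\tag{3}$$
$$|x|^2_{Q_K}+|Ax+w|_T^2\le|x|_T^2+\gamma^2|w|^2+\gamma^2|BKx|^2.\tag{4}$$
The matrix inequalities of that paper are recovered by maximizing over $w$. Let $\gamma_{\rm R}$ be the infimum of all $\gamma$ for which such $K,P,T$ exist.

We call a control law *switched linear* if it has one of the following forms.

- **(L1)** $u_t=\pm\ell_t(x_0,\dots,x_t)$, where $\ell_t$ is linear and the sign is an arbitrary function of the measurements.
- **(L2)** $u_t=-K_{\sigma_t}x_t$ for two arbitrary gains $K_1,K_{-1}$.

This covers the controllers that Theorems 2 and 3 of Rantzer (2021) give for (1). It also covers all linear time-varying controllers, which can stabilize both signs by periodic compensation (Khargonekar et al., 1985).

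The prediction errors before and after updating the estimate are
$$\varepsilon_t=r_t-\sigma_tBu_t,\qquad e_t=r_t-\sigma_{t+1}Bu_t.$$
A time $t$ is called *wrong* if $\sigma_t\ne\sigma$.

**Lemma 1.** *For every control law and every $w\in l_2$:*

*(a) If $t$ is wrong, then $\|Bu\|_t\le\|w\|$ and $\|\varepsilon\|_t\le\sqrt2\|w\|$.*

*(b) If $|Bu_t|\le\beta\|w\|$ at all wrong times, then $\|\varepsilon\|\le(\sqrt2+2\beta)\|w\|$.*

*(c) $\|e\|\le\sqrt2\|w\|$.*

*Proof.* The residual of the false model is $\bar w=w+2\sigma Bu$. If $t$ is wrong, then $\|\bar w\|_t\le\|w\|_t$. Each $\varepsilon_s$ equals $w_s$ or $\bar w_s$, so (a) follows.

For (b), fix a finite horizon and let $t$ be the last wrong time in it. If there is none, then $\varepsilon=w$ on the horizon. Otherwise $\varepsilon_t=w_t+2\sigma Bu_t$ and $\varepsilon_s=w_s$ for $s>t$. After removal of the term $2\sigma Bu_t$, the squared norm is at most $\|w\|^2+\|\bar w\|_t^2\le2\|w\|^2$.

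The same estimate gives (c), since $e_s=w_s$ unless $s+1$ is wrong. $\square$

Part (b) shows that the essential cost of learning is a single input applied with the wrong sign. By (a), this input is small unless it is much larger than all earlier inputs. Our controllers probe in order to rule out such jumps.

To isolate the role of the poles, we also consider the scalar input-output model
$$a(\zeta)y=\sigma u+w,\qquad a(\zeta)=\prod_{i=1}^n(1-\lambda_i\zeta),\qquad|\lambda_i|>1,\tag{5}$$
where $a$ has real coefficients and $u_t$ depends on $y_0,\dots,y_{t-1}$. With $x_t=(y_{t-1},\dots,y_{t-n})$, this is (1) with the disturbance restricted to the input channel. The definitions above and Lemma 1 apply with $r=ay$ and $Bu$ replaced by $u$.

A law for (5) is *stabilizing* if it has finite gain from $w$ to $y$ for both signs. Its worst-case gain from $w$ to $u$ is denoted $\Gamma$, and $\Gamma_*$ is the infimum of $\Gamma$ over stabilizing laws. Finally, $M=\prod_i|\lambda_i|$.

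*Remark 1.* The number $\Gamma_*$ is a limit of values $\gamma_*$ with $R=|B|=1$. Realize (5) with state $(y_{t-1},Ny_{t-2},\dots,Ny_{t-n})$ and let $Q=\delta I$. Restricting the disturbance gives $\gamma_*\ge\Gamma_*$. Under a full disturbance vector $w$, the first state still obeys (5), with a disturbance of norm at most $(1+O(1/N))\|w\|$. Choosing first a nearly optimal law for (5), then $N$ large and then $\delta$ small brings $\gamma_*$ arbitrarily close to $\Gamma_*$.

## 4. Lower Bounds

For the model (5), define
$$\bar a(\zeta)=\prod_i(1-\zeta/\bar\lambda_i),\qquad f=a/\bar a=\sum_{k\ge0}f_k\zeta^k,\qquad h=\bar ay.$$
Then $f$ is stable, $f_0=1$ and $|f|=M$ on the unit circle. Since $r=fh$, we have $\|r\|=M\|h\|$ and $\|r\|_t\le M\|h\|_t$. Moreover,
$$r_t=h_t+p_t,\qquad p_t:=\sum_{j<t}f_{t-j}h_j.\tag{6}$$
As $p=(a-\bar a)y$, there is a row vector $K$ with $p_t=-Kx_t$.

A *history* of length $t$ is any choice of $y_0,\dots,y_{t-1}$, or equivalently of $r_0,\dots,r_{t-1}$. Given a control law, it determines $u_0,\dots,u_t$. For either sign, the history is produced by the disturbance $w=r-\sigma u$, which we continue by zero from time $t$.

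**Lemma 2.** *Every stabilizing law for (5) satisfies $\Gamma\ge1$ and $\Gamma\ge M(1+|f_1|)/2$. Moreover, for every history of length $t$,*
$$M|u_t|\le\Gamma\max_\sigma\|r-\sigma u\|_t.\tag{7}$$

*Proof.* Choose $\sigma$ so that $|h_t|=|\sigma u_t-p_t|\ge|u_t|$. Then (7) follows from
$$\|u\|^2\ge\|r\|^2-\|r\|_t^2\ge M^2\big(\|h\|^2-\|h\|_t^2\big)\ge M^2u_t^2.$$
In particular $u_0=0$.

Along the histories $r=(1,0,\dots,0)$ the output is unbounded, so stabilization forces $\|u\|_t\to\infty$. Since $\|u\|_t^2\le\Gamma^2(1+\|u\|_t^2)$, we get $\Gamma\ge1$.

Now let $w$ be a unit impulse. Then $h_0=1$ and $h_1=\sigma u_1-f_1$, where $u_1$ does not depend on $\sigma$. For one of the signs,
$$\Gamma^2\ge\|u\|^2=\|r\|^2-1\ge M^2(1+f_1^2)-1.$$
Adding $\Gamma^2\ge1$ gives $2\Gamma^2\ge M^2(1+|f_1|)^2/2$. $\square$

**Theorem 3.** *Every stabilizing switched linear law for (5) has $\Gamma\ge M\sqrt{M^2-1}$. The law $u_t=\sigma_tp_t=-\sigma_tKx_t$ is stabilizing and has $\Gamma\le6M^2$.*

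*Remark 2.* Since also $\Gamma\ge1$, the best switched linear gain lies between $M^2/2$ and $6M^2$. The proof combines the volume argument of data rate theorems (Nair and Evans, 2004) with a determinant identity familiar from least squares (Lai and Wei, 1982). A disturbance that hides the sign while the state grows also appears in Example 1 of Rantzer (2021).

*Proof.* We first find $t_0$, $\beta>0$, $\delta>0$ and vectors $k_0,k_1,\dots$ with the following property. For each $\xi\in\mathbb R^n$ with $|\xi|=\delta$, some history of length $t_0$ has $x_{t_0}=\xi$ and $\max_\sigma\|r-\sigma u\|_{t_0}^2\le\beta|\xi|^2$, and its extension by $r=0$ gives $|u_{t_0+j}|=|k_j^\top\xi|$ for all $j\ge0$.

For (L1), take $t_0=n$. All outputs are then linear in $\xi$.

For (L2), start with the response to a unit impulse for $\sigma=1$. There $x_t\to0$ and $\sum_sr_su_s=\|u\|^2\ge M^2-1>0$. Stop at a late time and append $n$ outputs that form $\xi$. If the time is late enough and $\delta$ is small, the sum $\sum_sr_su_s$ stays positive. It is constant once $r=0$, so the same gain $K_1$ is used from then on.

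Put $G_j=\beta I+\sum_{i<j}k_ik_i^\top$. Then $\|r-\sigma u\|_{t_0+j}\le|\xi|_{G_j}$ for both signs. Also $x_{t_0+j}=A^j\xi$, where the companion matrix $A$ has $|\det A|=M$. If $\Gamma_y$ is the gain from $w$ to $y$, stabilization and (7) give
$$|A^j\xi|\le\Gamma_y|\xi|_{G_j},\qquad M|k_j^\top\xi|\le\Gamma|\xi|_{G_j}.$$
By homogeneity, both inequalities hold for all $\xi$. The first implies $\det G_j\ge\Gamma_y^{-2n}M^{2j}$. The second implies
$$\frac{\det G_{j+1}}{\det G_j}=1+k_j^\top G_j^{-1}k_j\le1+\frac{\Gamma^2}{M^2}.$$
Letting $j\to\infty$ yields $M^2\le1+\Gamma^2/M^2$, which is the lower bound.

For the law $u_t=\sigma_tp_t$ we have $\varepsilon=h$. At wrong times, Lemma 1(a) gives $|u_t|\le\|f\|\,\|h\|_t\le\sqrt2M\|w\|$. Hence $\|h\|\le\sqrt2(1+2M)\|w\|$ by Lemma 1(b). The law is stabilizing because $1/\bar a$ is stable, and $\|u\|\le M\|h\|+\|w\|\le6M^2\|w\|$. $\square$

**Example 1.** For some plants, the order $M^2$ cannot be improved by any law. Let $a(\zeta)=1-M\zeta^n$. We claim that
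$$\Gamma_*\ge M(M-1)/4-1.$$
Here $\|r\|\ge(M-1)\|y\|$. Thus, under a stabilizing law, every history satisfies
$$(M-1)\|y\|_t\le(\Gamma+1)\min_\sigma\|r-\sigma u\|_t.$$
Let $r_0=1$, and for $t\ge1$ let $r_t=\varsigma_ku_t$ when $kn\le t<(k+1)n$. Take $\varsigma_0=1$ and choose the later signs $\varsigma_k$ so that $|y_{kn}|\ge M|y_{(k-1)n}|$. Then $Y_k=\|y\|_{kn}$ satisfies $Y_{k+1}\ge M^k$. Since $|u_t|\le|r_t|$, we have for $k\ge1$
$$\|r-\varsigma_ku\|_{(k+1)n}\le2\|r\|_{kn}\le2(Y_k+MY_{k-1}).$$
Therefore $Z_k=Y_k/M^k$ obeys
$$Z_{k+1}\le\frac{2(\Gamma+1)}{M(M-1)}(Z_k+Z_{k-1}).$$
As $Z_k$ does not tend to zero, the fraction is at least $1/2$, and the claim follows.

## 5. A Square Root Improvement

We return to the state space problem (1), with a full disturbance vector and a positive definite state weight.

**Theorem 4.** *(a) If $(A,B)$ is stabilizable and $R\succeq B^\top B$, then, for any number of inputs,*
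$$\gamma_*\le\gamma_{\rm R}\le\gamma_*\sqrt{2+16\gamma_*^2}.$$
*(b) For every $n\ge1$ there is a single-input system of order $n$, with $Q=I$, $R=|B|=1$ and $\|A\|\le8$, such that*
$$\gamma_*\le1440\cdot2^n,\qquad\gamma_{\rm R}\ge2^n\sqrt{4^n-1}.$$
*The same lower bound holds for the actual gain of every switched linear law.*

*Proof of (a).* Let $\eta>\gamma_*$. Some causal law then has gain below $\eta$ for the known model $(A,B)$. By state feedback $H_\infty$ theory (Başar and Bernhard, 1995, Chapter 3), this implies that there are $K$ and $0\prec P\prec\eta^2I$ with
$$|x|^2_{Q_K}+|(A-BK)x+w|_P^2\le|x|_P^2+\eta^2|w|^2\tag{8}$$
for all $x,w$. In particular, $|BKx|^2\le|Kx|_R^2\le|x|_P^2$.

Set $\theta=1+8\eta^2$, $T=\theta P$ and $\gamma^2=2\theta\eta^2$. Then $P\prec T\prec\gamma^2I$ and (2) holds. Replacing $w$ by $w+2BKx$ in (8) bounds the left side of (3) by
$$|x|_P^2+2\eta^2|w|^2+8\eta^2|BKx|^2\le|x|_T^2+\gamma^2|w|^2.$$
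Replacing $w$ by $w+BKx$ and multiplying by $\theta$ gives (4). Now let $\eta\to\gamma_*$. $\square$

*Proof of (b).* Put $\omega_k=\min\{k,n+1-k\}$ for $1\le k\le n$. Let $A_0$ have subdiagonal entries $(A_0)_{k+1,k}=2\omega_{k+1}/\omega_k$ and zeros elsewhere. Define
$$B=\begin{bmatrix}1&0&\cdots&0\end{bmatrix}^\top,\qquad K=-2\begin{bmatrix}\omega_1^{-1}&\cdots&\omega_n^{-1}\end{bmatrix},\qquad A=A_0+BK.$$
Since $\|A_0\|\le4$ and $\sum\omega_k^{-2}<4$, we have $\|A\|\le8$.

For disturbances in the range of $B$, the $k$th state equals $2^{k-1}\omega_ky_{t-k}$, where $y$ obeys (5) with $a(\zeta)=\sum_{k=0}^n2^k\zeta^k$. All poles have modulus 2, so the lower bound follows from Theorem 3.

For the upper bound, add the magnitude of the latest prediction error to the switching law:
$$u_t=\sigma_t\big(-Kx_t+8|\varepsilon_{t-1}|\big).\tag{9}$$
Then $x_{t+1}=A_0x_t+\varepsilon_t+8B|\varepsilon_{t-1}|$. The $j$th entry of $KA_0^{k-1}$ is $-2^k/\omega_j$ when $j+k\le n+1$, and zero otherwise. Hence $|KA_0^{k-1}|\le2^{k+1}$ and
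$$\sigma_tu_t=4S_t-\sum_{k=1}^nKA_0^{k-1}\varepsilon_{t-k},\qquad S_t:=\sum_{k=1}^{n+1}2^k|\varepsilon_{t-k}|.$$
It follows that $2S_t\le|u_t|\le6S_t$. Since $S_t\le2S_{t-1}+2|\varepsilon_{t-1}|$, the input cannot jump:
$$|u_t|\le6|u_{t-1}|+12|\varepsilon_{t-1}|.$$
By Lemma 1(a), $|u_t|\le23\|w\|$ at wrong times. Lemma 1(b) then gives $\|\varepsilon\|\le48\|w\|$.

Finally, $\|A_0^k\|\le2^k(n-k)$ for $0\le k\le n$, so $\sum_k\|A_0^k\|\le2^{n+1}$. Thus $\|x\|\le18\cdot2^n\|\varepsilon\|$ and $\|u\|\le24\cdot2^n\|\varepsilon\|$. The gain is at most $30\cdot48\cdot2^n$. $\square$

## 6. The Optimal Gain for Real Poles

**Theorem 5.** *There is an absolute constant $C$ such that every plant (5) with real poles of equal sign satisfies*
$$\frac12M\Big(1+\sum_{i=1}^n(|\lambda_i|-1)\Big)\le\Gamma_*\le CM\Big(1+\sum_{i=1}^n(|\lambda_i|-1)\Big).$$

*Remark 3.* Neither inequality extends to arbitrary poles. The lower one fails for the plant of Theorem 4(b) with large $n$, and the upper one fails for Example 1. The constant $C$ produced by the proof is very large.

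*Remark 4.* The controller is a sign-switched linear law with finitely many positive pulses added. The response to each pulse dominates the response to the disturbance, so cancellations cannot hide the growth of the input. The main difficulty is to preserve this property when the sign estimate changes.

*Proof.* The lower bound follows from Lemma 2, since $|f_1|=\sum(|\lambda_i|-1/|\lambda_i|)$.

Multiplying all signals by $(-1)^t$ reverses the sign of the poles. For the upper bound we may therefore write $a(\zeta)=\prod(1+\lambda_i\zeta)$ with $\lambda_i>1$. Append $N_0$ copies of the number 2 to the list of $\lambda_i$, where $N_0$ is the absolute constant of Lemma 6 in the appendix. Using the extended list, redefine
$$f(\zeta)=\prod_i\frac{1+\lambda_i\zeta}{1+\zeta/\lambda_i},\qquad\tau=f_1=\sum_i(\lambda_i-1/\lambda_i).\tag{10}$$
Define $h$ and $p$ recursively from the measured signal $r$ by (6). Then $y=(f/a)h$ with $f/a$ stable, and $\|r\|=2^{N_0}M\|h\|$. Also $1\le\tau\le2N_0+2\sum_{i\le n}(\lambda_i-1)$. It therefore suffices to achieve $\|h\|\le C'\tau\|w\|$ with an absolute constant $C'$.

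Take $c$ and $d$ from Lemma 6 and put
$$\kappa=9c\tau,\qquad\Theta=18c,\qquad F_k=\begin{cases}f_k&0\le k\le d,\\0&k>d.\end{cases}$$
Then $F_0=1$, $F_1=\tau$ and, by (17),
$$0\le F_{j+l}\le F_jF_l/2\qquad\text{for all }j,l\ge1.\tag{11}$$

**The control law.** Time is divided into epochs. Epoch $i$ starts at time $s_i$ and has a level $L_i$, with $s_0=L_0=0$. Probing in epochs with a growing disturbance budget is a known device; see Chen et al. (2021). Put $V_i=\kappa L_i$ and apply
$$u_t=\sigma_tp_t+v_t,\qquad v_t=\begin{cases}V_i&\text{if }t=s_i,\\0&\text{if no epoch starts at }t.\end{cases}$$

The first term will be split as $\sigma_tp_t=q_t+\tilde q_t$. Say that there is a *switch* at $t$ if $\sigma_{t+1}\ne\sigma_t$, and define
$$(m_t,g_t)=\begin{cases}(2q_t,\ \sigma_{t+1}e_t+2\tilde q_t)&\text{at a switch,}\\(0,\ \sigma_{t+1}e_t)&\text{otherwise.}\end{cases}$$
Since $h_t=e_t+\sigma_{t+1}u_t-p_t$, this gives
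$$h_t=\sigma_{t+1}(v_t+m_t+g_t).\tag{12}$$

Epoch $i$ ends at the first $t\ge s_i$ at which there is a switch or $\sum_{j=s_i-1}^tg_j^2>L_i^2$. Then
$$s_{i+1}=t+1,\qquad L_{i+1}=\max\{\Theta L_i,\ |g_t|,\ |m_t|/\kappa\}.$$
Let $s(j)$ be the start of the epoch containing $j+1$. We *charge* to epoch $i$ the terms $v_{s_i}$, $m_{s_i-1}$ and all $g_j$ with $s(j)=s_i$. The first two have modulus at most $V_i$, and the squares of the others sum to at most $L_i^2$. Every nonzero term in (12) is charged to one epoch.

To complete the definition, introduce for $k\ge t$ the truncated forecast
$$q^t_k=\sigma_t\sum_{j<t}\sigma_{j+1}\Big[(v_j+m_j)F_{k-j}+g_jf_{k-j}\mathbf 1_{\{k\le s(j)+d\}}\Big],$$
and set $q_t=q_t^t$ and $\tilde q_t=\sigma_tp_t-q_t$. Both are determined by $y_0,\dots,y_{t-1}$, so the law is causal.

**Step 1: The forecast cannot jump.** Let $\mathcal C_t$ be the convex cone of nonnegative sequences $(\xi_k)_{k\ge t}$ with $\xi_{k+j}\le F_j\xi_k$ for all $k\ge t$ and $j\ge1$. Define a linear map $\Phi_t$, for $k>t$, by
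$$(\Phi_t\xi)_k=\begin{cases}2\xi_tF_{k-t}-\xi_k&\text{if there is a switch at }t,\\\xi_k&\text{otherwise.}\end{cases}$$
The forecast then satisfies, for $k>t$,
$$q_k^{t+1}=\chi_k^t+g_tf_{k-t}\mathbf 1_{\{k\le s(t)+d\}},\qquad\chi_k^t:=(\Phi_tq^t)_k+v_tF_{k-t}.\tag{13}$$

If $\xi\in\mathcal C_t$, then
$$\Phi_t\xi\in\mathcal C_{t+1},\qquad\Phi_t\xi\ge\xi,\qquad(\Phi_t\xi)_{t+1}\le2\tau\xi_t.$$
Without a switch this is immediate. At a switch it follows from (11), because $\xi_tF_l\le(\Phi_t\xi)_{t+l}\le2\xi_tF_l$ for $l\ge1$.

Call a sequence $\pi$ an *$i$-profile* if $\frac23V_iF_{k-s_i}\le\pi_k\le\frac43V_iF_{k-s_i}$ wherever it is defined. By (11), an $i$-profile on $k\ge t$ belongs to $\mathcal C_t$ whenever $t>s_i$.

Let $b^i$ be $q^{s_i}$ without the term containing $g_{s_i-1}$. Thus $b^0=0$, and $b^{i+1}=\chi^t$ for the last time $t$ of epoch $i$. Suppose inductively that $b^i\in\mathcal C_{s_i}$, and write $s=s_i$. For $t$ in epoch $i$, there is no switch at times $s,\dots,t-1$. Hence, for $k\ge t$,
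$$q_k^t+v_tF_{k-t}=b_k^i+\pi_k^t,\qquad\pi_k^t:=V_iF_{k-s}+\mathbf 1_{\{k\le s+d\}}\sum_{j=s-1}^{t-1}g_jf_{k-j}.$$
By the Cauchy–Schwarz inequality and (18), the last term has modulus at most $c\tau L_iF_{k-s}=V_iF_{k-s}/9$. So $\pi^t$ is an $i$-profile.

Put $z_t=q_t+v_t=b_t^i+\pi_t^t$. We claim that
$$\chi^t\in\mathcal C_{t+1},\qquad\chi_k^t\ge b_k^i+\tfrac23V_iF_{k-s},\qquad\chi_{t+1}^t\le2\tau z_t.\tag{14}$$
If $t>s$, then $q^t=b^i+\pi^t\in\mathcal C_t$ and $\chi^t=\Phi_tq^t$, so (14) holds.

If $t=s$, then $\chi^s=\Phi_sb^i+\pi$. Here $\pi=\pi^s$ without a switch, while at a switch
$$\pi_k=(V_i+2\tau g_{s-1})F_{k-s}-g_{s-1}f_{k-s+1}\mathbf 1_{\{k\le s+d\}}.$$
This differs from $V_iF_{k-s}$ by at most $(2+c)\tau L_iF_{k-s}\le V_iF_{k-s}/3$. In both cases $\pi$ is an $i$-profile. The first two parts of (14) follow, and the third holds because $\chi^s_{s+1}\le2\tau b_s^i+\frac43\tau V_i\le2\tau z_s$.

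This completes the induction. From (13) and (14) we obtain, for all $t$ and all epochs $i$ with $s_i\le t$,
$$z_t\ge\tfrac23V_iF_{t-s_i},\qquad|q_{t+1}|\le2\tau z_t+\tau|g_t|.\tag{15}$$

**Step 2: The remainder is bounded by past inputs.** The terms charged to epoch $i$ contribute to $\tilde q_t$ only when $t\ge s_i+d$. By (19), their contribution has modulus at most
$$2V_i\sup_k|f_k|+L_i\|f\|\le3cV_if_{d-1}.$$
If no epoch has $s_i+d\le t$, then $\tilde q_t=0$. Otherwise let $i$ be the last such epoch. The levels grow at least by the factor $\Theta$, so $|\tilde q_t|\le6cV_if_{d-1}$.

At the earlier time $t'=s_i+d-1$, only epochs before $i$ contribute. Hence (15) gives
$$u_{t'}=z_{t'}+\tilde q_{t'}\ge\Big(\frac23-\frac{6c}\Theta\Big)V_if_{d-1}=\frac13V_if_{d-1}.$$
Consequently, for all $t$,
$$|\tilde q_t|\le\Theta\|u\|_t,\qquad z_t\le(1+\Theta)\|u\|_{t+1}.\tag{16}$$

**Step 3: The levels are bounded by the disturbance.** Write $W=\|w\|$. If there is a switch at $t$, then $t$ or $t+1$ is wrong, so $\|u\|_t\le W$ by Lemma 1(a). By (16), $|\tilde q_t|\le\Theta W$ and $z_j\le(1+\Theta)W$ for $j<t$.

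Together with Lemma 1(c), this gives $|g_t|\le3\Theta W$ at all times. At a switch, (15) also gives $|m_t|\le4\tau z_{t-1}+2\tau|g_{t-1}|\le3\Theta\kappa W$. Therefore
$$L_{i+1}\le\Theta\max\{L_i,3W\}.$$

Next we show that $L_{i-1}\le4W$ whenever an epoch $i\ge1$ ends. If it ends without a switch, then $L_i^2<g_{s_i-1}^2+\|e\|^2\le16\Theta^2W^2$, and $L_{i-1}\le L_i/\Theta$. If it ends with a switch, then
$$6c\tau L_{i-1}=\tfrac23V_{i-1}\le z_{s_{i-1}}\le(1+18c)W,$$
which gives the same bound.

In epoch 0 the input vanishes and there is no switch, so $L_1>0$ if that epoch ends. Since the levels grow geometrically, there are finitely many epochs, and the last level is at most $4\Theta^2W$. Finally, (12) gives
$$\|h\|\le\sum_i(2V_i+L_i)\le24\kappa\Theta^2W=216\,c\,\Theta^2\tau\|w\|.\qquad\square$$

## 7. Conclusions

Two conclusions can be drawn about deterministic control under input sign uncertainty. First, when $R\succeq B^\top B$, the bound of Rantzer (2021) is within a square of the optimal gain, and the square can occur. In the examples, the loss is shared by all switched linear laws, so a sharper analysis of such laws cannot remove it. The single probing term in (9) does.

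Second, for the model (5) with real poles of equal sign, the optimal gain is given by an explicit formula up to an absolute constant. Sharp constants, general pole patterns and poles on the unit circle are not settled here.

## 8. Appendix: Coefficients of All-Pass Filters

**Lemma 6.** *There are absolute constants $N_0$ and $c\ge1$ with the following property. Define $f$ and $\tau$ by (10), where all $\lambda_i>1$ and at least $N_0$ of them equal 2. Then there is an integer $d\ge2$ such that $f_0,\dots,f_d>0$ and*
$$f_{j+l}\le f_jf_l/2\qquad\text{for }j,l\ge1,\ j+l\le d,\tag{17}$$
$$(f_0^2+\dots+f_{k+1}^2)^{1/2}\le c\tau f_k\qquad\text{for }0\le k\le d,\tag{18}$$
$$\sup_k|f_k|\le cf_{d-1},\qquad\|f\|\le c\tau f_{d-1}.\tag{19}$$

*Proof.* Put $\alpha_i=1/\lambda_i$ and $\nu_i=\lambda_i-\alpha_i$. Then
$$D(\zeta):=\frac{\zeta f'(\zeta)}{f(\zeta)}=H(\zeta+1/\zeta),\qquad H(y):=\sum_i\frac{\nu_i}{\lambda_i+\alpha_i+y}.$$
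Note that $\lambda_i+\alpha_i>2$. Define
$$d_0=H(2),\qquad\Lambda=-H'(2)\le\tau,\qquad d=\lceil d_0\rceil-1.$$
Each $\lambda_i=2$ contributes $1/3$ to $d_0$ and $2/27$ to $\Lambda$. Taking $N_0\ge41$ ensures $\Lambda\ge3$ and $d\ge2$.

*Upper bounds.* For real $0<x<d_0$, let $G(x)=\min_{0<\rho\le1}f(\rho)\rho^{-x}$. On $(0,1]$ the function $D$ increases from 0 to $d_0$, and the minimizer $\rho_x$ satisfies $D(\rho_x)=x$. The ratio
$$\frac x{\rho_x}=\sum_i\frac{\nu_i}{(1+\lambda_i\rho_x)(1+\alpha_i\rho_x)}$$
decreases with $x$ and is at most $\tau$. The function $\log(x^xG(x))$ has derivative $1+\log(x/\rho_x)$ and tends to zero as $x\to0$. It is therefore concave and subadditive. For $k=j+l\le d$, this yields
$$G(k)\le(j/k)^jG(j)G(l).\tag{20}$$
On a circle $|\zeta|=\rho\le1$, each factor of $f$ has its largest modulus at $\zeta=\rho$. Parseval's identity on the circle of radius $\rho_k$ gives, for $1\le k\le d$,
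$$|f_k|\le G(k),\qquad(f_0^2+\dots+f_{k+1}^2)^{1/2}\le G(k)/\rho_k\le\tau G(k)/k.\tag{21}$$

*Positivity.* We integrate along a path of constant phase, as in the classical treatment of Bessel functions (Watson, 1944, Chapter 8). Fix $1\le k\le d$. For $0<\theta<\pi$, let $\varphi(\rho,\theta)$ be the continuous argument of $f(\rho e^{\mathrm i\theta})$ that vanishes at $\rho=0$.

For $0<\rho<1$ we have $\rho\,\partial_\rho\varphi=\operatorname{Im}D>0$. On the unit circle, $\partial_\theta\varphi=H(2\cos\theta)\ge d_0$, so $\varphi(1,\theta)>k\theta$. For small $\rho$, we have $\varphi=O(\rho\sin\theta)$ uniformly in $\theta$. Hence the equation $\varphi=k\theta$ defines a smooth curve $\zeta(\theta)=\rho(\theta)e^{\mathrm i\theta}$ in the unit disc, bounded away from the origin. On this curve, $f(\zeta)\zeta^{-k}$ is positive.

Now $f_k=\pi^{-1}\operatorname{Im}\int f(\zeta)\zeta^{-k}\,d\zeta/\zeta$ along the upper unit semicircle. Move the part with $\epsilon\le\theta\le\pi-\epsilon$ to the curve. The two radial connections contribute imaginary parts that vanish as $\epsilon\to0$, because $f$ is real on the real axis. Thus
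$$f_k=\frac1\pi\int_0^\pi|f(\zeta(\theta))|\,\rho(\theta)^{-k}\,d\theta.\tag{22}$$
For $\operatorname{Re}\zeta\ge0$, the ratio $|1+\lambda\zeta|/(1+\lambda\operatorname{Re}\zeta)$ is nondecreasing in $\lambda>0$, so $|f(\zeta)|\ge f(\operatorname{Re}\zeta)$. For $\theta\le k^{-1/2}$, the integrand is therefore at least $G(k)\cos^k\theta\ge G(k)(1-k\theta^2/2)$. It follows that
$$f_k\ge\frac{G(k)}{4\sqrt k}>0.\tag{23}$$
Together with (21), this proves (18) for $k\ge1$ and any $c\ge4$. The case $k=0$ follows from $\tau\ge1$.

*Proof of (17).* Let $j\le l$ and $k=j+l$. By (20), (21) and (23),
$$\frac{f_k}{f_jf_l}\le16\sqrt{jl}\,(j/k)^j\le\frac{16\,j^{3/2}2^{1-j}}{\sqrt k}\le\frac{24}{\sqrt k}.$$
This settles $k\ge48^2$. For $k=2$, use $2f_2=\tau^2-\sum(\lambda_i^2-\alpha_i^2)$.

For the remaining $k$, let $E_k$ be the $k$th elementary symmetric function of the $\nu_i$. Expanding $f=\prod\big(1+\nu_i\zeta/(1+\alpha_i\zeta)\big)$ gives
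$$|f_k-E_k|\le\sum_{j=1}^{k-1}\binom{k-1}{j-1}E_j.$$
At least $N_0$ of the $\nu_i$ exceed one, so $kE_k\ge(N_0-k+1)E_{k-1}$. A sufficiently large absolute constant $N_0$ therefore ensures $0.9E_k\le f_k\le1.1E_k$ for all $k<48^2$. Since $E_jE_l\ge\binom kjE_k\ge3E_k$ for $k\ge3$, and $1.1/(3\cdot0.81)<1/2$, inequality (17) follows.

*Proof of (19).* Put $\delta=\Lambda^{-1/3}\le1$. On the unit circle $|f|=\|f\|$, so
$$f_k=\frac{\|f\|}\pi\int_0^\pi\cos\big(\varphi(1,\theta)-k\theta\big)\,d\theta.$$
On $[\delta,\pi-\delta]$, the phase has second derivative $-2H'(2\cos\theta)\sin\theta\ge\Lambda\delta=\delta^{-2}$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int e^{\mathrm i\psi}|\le8\eta^{-1/2}$ over any interval where a smooth real phase satisfies $\psi''\ge\eta>0$. Hence, for all $k$,
$$|f_k|\le(2\delta+8\delta)\|f\|/\pi\le4\delta\|f\|.\tag{24}$$

For a matching lower bound, take $k=d-1\ge d_0-2$ and $0<\theta\le\delta$. Along the ray $\zeta=e^{-s+\mathrm i\theta}$, $s\ge0$,
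$$-\frac{d}{ds}\log|f(\zeta)\zeta^{-k}|=\operatorname{Re}D(\zeta)-k\le H(y)-d_0+2,\qquad y=2\cosh s\cos\theta.$$
We use three bounds on $H(y)$.

- For all $s\ge0$, we have $y\ge2-\theta^2$ and $H(y)\le d_0+2\Lambda\theta^2$.
- For $s\ge2\theta$, we have $y\ge2$ and $H(y)\le d_0$.
- For $s\ge2$, we have $y\ge3$ and $H(y)\le d_0-4\Lambda/5\le d_0-2$.

The logarithm thus falls by at most $4+4\Lambda\theta^3\le8$ from its value $\log\|f\|$ at $s=0$. By (22),
$$f_{d-1}\ge e^{-8}\delta\|f\|/\pi.$$
Combined with (24) and $1/\delta\le\tau$, this proves (19) with $c=4\pi e^8$. $\square$
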